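\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lan}[1]{\langle #1\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the Singular Part of the Monge--Kantorovich Dual Optimizer:\\ One Segment Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beiglb\"ock, L\'eonard and Schachermayer showed that the generalized optimizer of the dual transport problem may be forced to have a purely finitely additive part. Their example uses a map with infinitely many pieces. We determine how far it can be simplified in the following setting: the marginals are Lebesgue measure on the circle, the set of finite cost lies in finitely many graphs of rotations, and on this set the cost is integrable and the density of the reference plan is bounded below. A singular part can be forced if and only if two differences of the angles are rationally independent together with $1$. Two graphs and one segment then suffice, with a constant cost on each, and the singular part can have the largest possible norm. For an explicit example we find the exact power law by which the singular part builds up. For specially chosen angles we give an example that survives all small bounded perturbations of the finite values of the cost.
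\end{abstract}

\section{Introduction}

This article takes up the first of the two counterexamples in \cite{BeLS10a}. By \cite{BeLS10b}, the dual transport problem relative to a reference plan $\pi_0$ always has an optimizer $\hh$ in the bidual $L^1(\pi_0)^{**}$. Example 3.1 of \cite{BeLS10a} shows that its singular part $\hh^s$ cannot always be avoided. In that example the marginals are Lebesgue measure on the circle, and the cost is finite on three graphs: the diagonal, an irrational rotation, and a map which rotates each of infinitely many pieces by a different amount. We ask how simple such an example can be.

\medskip

Section 2 fixes the setting and discusses earlier work. The marginals remain Lebesgue measure, but only finitely many angles of rotation are allowed. We assume that the cost is integrable, and the density of $\pi_0$ bounded below, on the set where the cost is finite.

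\medskip

Section 3 shows that the third graph can be replaced by a single segment. With $\kappa=2\cos(4\pi/9)$ and addition modulo $1$, the cost is
\begin{equation}\label{example}
c(x,y)=\begin{cases}
0, & y=x+\kappa^2,\quad 0\le x<\kappa/(1+\kappa),\\
1-\kappa, & y=x,\\
1, & y=x-\kappa,\\
\infty, & \text{otherwise.}
\end{cases}
\end{equation}
The identity is the only optimal plan, and every dual optimizer has a singular part of the largest norm that the general theory permits. If the potentials may fall below $c$ by at most $M$ on $\{c<\infty\}$, then the best dual value misses the optimum by an amount of exact order $M^{-\gamma}$, where $\gamma\approx1.479$.

\medskip

Section 4 shows that, in our setting, the simplification can go no further. It characterizes the finite sets of angles over which a singular part can be forced: two of their differences must be rationally independent together with $1$. For every such set, two entire graphs and one segment are enough. At least three angles are needed, and a cost which is finite exactly on a union of entire graphs always has an optimizer without singular part.

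\medskip

Section 5 concerns robustness. The example of \cite{BeLS10a} depends on an exact tie between two optimal plans, and \eqref{example} depends on the exact value $1-\kappa$. For suitably chosen angles and a suitable segment, we show that the singular part is forced for a whole uniform neighbourhood of costs with the same set $\{c<\infty\}$.

\section{The case of finitely many rotations}

We first recall the existence theorem. Let $X,Y$ be Polish spaces with Borel probability measures $\mu,\nu$, let $c:X\times Y\to[0,\infty]$ be Borel, and let $\pi_0\in\Pi(\mu,\nu)$ have finite cost. Write $P^{(\pi_0)}$ for the infimum of $\lan{c,\pi}=\int c\,d\pi$ over the plans with bounded density with respect to $\pi_0$. Write $L^1_S$ for the closure in $L^1(\pi_0)$ of the functions $\phi\oplus\psi(x,y)=\phi(x)+\psi(y)$, with $\phi,\psi$ integrable.

\begin{theorem}[{\cite[Theorem 3.1]{BeLS10b}, \cite[Theorem 2.2]{BeLS10a}}]\label{BLS}
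There are integrable $\phi_n,\psi_n$ such that
\[
\|(\phi_n\oplus\psi_n-c)_+\|_{L^1(\pi_0)}\to0,\qquad \int\phi_n\,d\mu+\int\psi_n\,d\nu\to P^{(\pi_0)}.
\]
There is $\hh\in(L^1_S)^{**}\subseteq L^1(\pi_0)^{**}$ with $\hh\le c$ and $\lan{\hh,\pi_0}=P^{(\pi_0)}$.
\end{theorem}

Any such $\hh$ is called a \emph{dual optimizer}. It splits uniquely as $\hh^r+\hh^s$, where $\hh^r\in L^1(\pi_0)$ and $\hh^s$ is purely singular, that is, carried by sets of arbitrarily small measure \cite{YoHe52}. The inequality $\hh\le c$ means $\hh^r\le c$ and $\hh^s\le0$. Therefore
\begin{equation}\label{bound}
\|\hh^s\|_{L^1(\pi_0)^{**}}=\lan{\hh^r,\pi_0}-P^{(\pi_0)}\le\lan{c,\pi_0}-P^{(\pi_0)},
\end{equation}
with equality if and only if $\hh^r=c$. We call $\hh$ \emph{regular} if $\hh^s=0$. By the Hahn--Banach theorem, this is equivalent to $\hh\in L^1_S$.

\medskip

Let now $X=Y=\T=\R/\Z$ and $\mu=\nu=\lambda$, the Lebesgue measure. Integrals without further specification are taken with respect to $\lambda$. For $\xi\in\T$ and a finite set $F\subseteq\T$ put
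\[
\Gamma_\xi=\{(x,x+\xi):x\in\T\},\qquad \Gamma_F=\bigcup_{\xi\in F}\Gamma_\xi .
\]
We equip each $\Gamma_\xi$ with the measure $\lambda(dx)$. A plan concentrated on $\Gamma_F$ has a density with values in $[0,1]$, and we identify it with this density.

\begin{definition}\label{adm}
A Borel cost $c:\T^2\to[0,\infty]$ is \emph{admissible over $F$} if $E=\{c<\infty\}$ is contained in $\Gamma_F$, if $c\in L^1(E)$, and if some plan $\pi_0$ concentrated on $E$ has a density bounded away from zero on $E$. Dual optimizers of an admissible cost are always taken relative to such a $\pi_0$.
\end{definition}

For an admissible cost, $L^1(\pi_0)=L^1(E)$ with equivalent norms, and every finite plan has bounded density with respect to $\pi_0$. So $P^{(\pi_0)}$ is the ordinary primal value $P$, which is attained by weak-star compactness. The difference of two finite plans annihilates $L^1_S$, whence
\begin{equation}\label{same}
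\lan{\hh,\pi}=P\qquad\text{for every dual optimizer $\hh$ and every finite plan $\pi$.}
\end{equation}
In particular, the set of dual optimizers does not depend on the choice of $\pi_0$.

\medskip

Let us place this in context. Duality for lower semi-continuous or bounded costs is due to Kellerer \cite{Kell84}, and the general Borel case is treated in \cite{BeLS09}. Measurable optimal potentials exist when $c$ is $\mu\otimes\nu$-a.s.\ finite and $P<\infty$ \cite{BeSc08}. They may fail to exist for a cost which is finite on two graphs of rotations \cite{AmPr03,BeSc08}, but in that example there is still a regular dual optimizer \cite{BeLS10b}. The only example of a forced singular part that we know from the literature is \cite[Example 3.1]{BeLS10a}.

The requirement of uniform marginals, which that example satisfies, is essential to the question. Indeed, let $\beta$ be irrational and let $g:\T\to(0,1)$ be continuous with a unique minimum point. Give $\pi_0$ the densities $g$ on $\Gamma_\beta$ and $1-g$ on $\Gamma_0$, and let $\mu,\nu$ be its marginals. Let $c=1$ on $\Gamma_\beta$, $c=0$ on $\Gamma_0$, and $c=\infty$ elsewhere. By ergodicity, finite plans arise by adding a constant to $g$. The optimal one uses $g-\min g$ and is equivalent to $\pi_0$. A regular dual optimizer would thus equal $c$, which is impossible because the finite plans have different costs. By Theorem \ref{dichotomy} below, no admissible cost behaves in this way on two graphs.

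\medskip

Our tools come from the dynamics of interval translation maps, introduced in \cite{BoKo95}. We use the \emph{double rotations} of Suzuki, Ito and Aihara \cite{SuIA05}; see \cite{AFHS21} for an overview. Lemma \ref{induction} is their induction, extended from orbits to flows, and Proposition \ref{thin} is close to their description of the parameter set. Self-similar examples over cubic fields go back to \cite{BoKo95,BrTr03}. Proposition \ref{oscillation} follows the idea, used in \cite[Theorem 11]{BrTr03}, of destroying unique ergodicity by rapidly growing induction parameters.

We read the orbits as coalescing lattice paths and the dual variables as cocycles, as is customary in percolation theory. For the alternative between coalescence and bi-infinite paths, and for paths without asymptotic direction, see \cite{ChKr16}. A related non-attainment phenomenon occurs for correctors in stochastic homogenization \cite{LiSo03}. The link between double rotations and the singular part is made in Propositions \ref{criterion} and \ref{compare}.

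\section{A singular part from a single segment}

Call $\alpha,\beta\in\T$ \emph{independent} if $1,\alpha,\beta$ are linearly independent over $\mathbb{Q}$. Fix such a pair and a half-open arc $A$ with $0<\lambda(A)<1$. Put $B=\T\setminus A$ and
\[
\Sigma=\{(x,x+\alpha):x\in A\},\qquad E=E(\alpha,\beta,A)=\Sigma\cup\Gamma_0\cup\Gamma_\beta .
\]
For $0<\theta<1$, let $c_\theta$ be the cost with values $0$ on $\Sigma$, $1-\theta$ on $\Gamma_0$, $1$ on $\Gamma_\beta$, and $\infty$ elsewhere.

The number $\kappa=2\cos(4\pi/9)=0.347\ldots$ is a root of the irreducible polynomial $x^3-3x+1$. So $\alpha=\kappa^2$ and $\beta=-\kappa$ are independent, and \eqref{example} is the cost $c_\kappa$ for the arc $A=[0,\kappa/(1+\kappa))$.

\begin{theorem}\label{main}
The cost \eqref{example} is admissible and has the following properties.
\begin{enumerate}
\item The identity is the unique optimal plan, and $P=1-\kappa$.
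\item Every dual optimizer satisfies $\hh^r=c$ on $E$, and
\[
\|\hh^s\|_{L^1(\pi_0)^{**}}=\lan{c,\pi_0}-P>0 .
\]
\item Let $D_M$ be the supremum of $\int\phi+\int\psi$ over integrable $\phi,\psi$ with $c-M\le\phi\oplus\psi\le c$ a.e.\ on $E$. There is a constant $C$ such that, for all $M\ge1$,
\[
C^{-1}M^{-\gamma}\le P-D_M\le CM^{-\gamma},\qquad \gamma=\frac{\log\kappa}{\log(1-\kappa)}-1 .
\]
\end{enumerate}
\end{theorem}

We prepare the proof for general $\alpha,\beta,A$, since the same lemmas serve in sections 4 and 5.

\medskip\noindent{\bf Flows.}
A \emph{flow} is a non-zero pair $(a,b)$ of non-negative integrable functions on $\T$ such that
\begin{equation}\label{balance}
a(x)+b(x)=a(x-\alpha)+b(x-\beta)\quad\text{a.e.}
\end{equation}
Thus $a$ is the mass that steps by $\alpha$, and $b$ is the mass that steps by $\beta$. The \emph{slope} of the flow is $\int a/\int(a+b)$. A flow is \emph{slow} if $a=0$ on $B$, and \emph{fast} if $b=0$ on $A$. It is both slow and fast precisely when it moves according to the double rotation
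\[
f(x)=x+\alpha\quad(x\in A),\qquad f(x)=x+\beta\quad(x\in B).
\]
In this case $a+b$ is an invariant density for $f$. Exchanging $(\alpha,A,a)$ with $(\beta,B,b)$ exchanges slow and fast flows, and turns the slope $\theta$ into $1-\theta$. We refer to this as \emph{symmetry}.

Apart from the identity, the plans on $E$ correspond to the slow flows with $a+b\le1$. The plan has densities $a$ on $\Sigma$, $b$ on $\Gamma_\beta$, and $1-a-b$ on $\Gamma_0$. If the flow has slope $\theta'$, then
\begin{equation}\label{excess}
\lan{c_\theta,\pi}-(1-\theta)=\theta\int b-(1-\theta)\int a=(\theta-\theta')\int(a+b).
\end{equation}

\begin{lemma}\label{reference}
There is a bounded slow flow with $a\ge1$ on $A$ and $b\ge1$ on $\T$. Consequently every cost which is finite exactly on $E$, and integrable there, is admissible.
\end{lemma}

\begin{proof}
The function $g(x)=\min\{j\ge0:x-j\beta\in A\}$ is bounded, because $\beta$ is irrational. Put
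\[
a(x)=1+g(x-\beta)-g(x),\qquad b(x)=1+\max g+g(x)-g(x-\alpha).
\]
Substitution gives \eqref{balance}. We have $g=0$ on $A$ and $g(x)=g(x-\beta)+1$ on $B$, so $a\ge1$ on $A$ and $a=0$ on $B$. A multiple of this flow with $a+b\le\frac12$ defines $\pi_0$.
\end{proof}

\noindent{\bf Cocycles.}
Write $\Delta_\xi u(x)=u(x+\xi)-u(x)$. We shall use the following standard fact:
\begin{equation}\label{cob}
\text{if $u$ is finite and measurable and $(\Delta_\xi u)_+\in L^1$, then $\Delta_\xi u\in L^1$ and $\textstyle\int\Delta_\xi u=0$.}
\end{equation}
To see this, truncate $u$ at $\pm N$ and apply monotone convergence to the positive and negative parts of the increments.

A \emph{cocycle} is a pair $(t,s)$ of integrable functions with $\Delta_\beta t=\Delta_\alpha s$. If $\iota(x)=x_0-x$ is a reflection, then \eqref{balance} says exactly that
\begin{equation}\label{reflect}
(t,s)=(-b\circ\iota,\ a\circ\iota)
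\end{equation}
is a cocycle. Choose $\iota$ to preserve $A$ up to its endpoints. Then fast flows correspond to the non-zero cocycles with $t\le0\le s$ and $t=0$ on $A$.

\begin{lemma}\label{cocycles}
Let $(t,s)$ be a cocycle.
\begin{enumerate}
\item Its Fej\'er means have the form $(\int t+\Delta_\alpha u_N,\ \int s+\Delta_\beta u_N)$, where the $u_N$ are trigonometric polynomials. For every bounded flow,
\begin{equation}\label{pairing}
\int(at+bs)=\int a\int t+\int b\int s .
\end{equation}
\item If $s\ge0$ on $\T$, $t\ge0$ on $A$, and $\int t<0$, then there is a fast flow of slope $\int s/(\int s-\int t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k\ne0$ the Fourier coefficients satisfy
\[
\frac{\hat t(k)}{e^{2\pi ik\alpha}-1}=\frac{\hat s(k)}{e^{2\pi ik\beta}-1},
\]
which gives the first assertion. By \eqref{balance}, $\int(a\Delta_\alpha u_N+b\Delta_\beta u_N)=0$. Passing to the limit in $L^1$ gives \eqref{pairing}.

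(ii) We use the construction of Loynes \cite{Loyn62} from queueing theory. By the ergodic theorem,
\[
u(x)=\sup_{n\ge0}\ \sum_{i=1}^n t(x-i\alpha)
\]
is finite a.e. It is non-negative and satisfies $u(x+\alpha)=(u(x)+t(x))_+$. Hence
\[
t':=t-\Delta_\alpha u=\min(0,u+t)
\]
is integrable, non-positive, and zero on $A$. The cocycle identity gives
\[
\sum_{i=1}^n\Delta_\beta t(x-i\alpha)=s(x)-s(x-n\alpha)\le s(x),
\]
so $s':=s-\Delta_\beta u\ge0$. By \eqref{cob}, $(t',s')$ is a cocycle with the same means as $(t,s)$. Now apply \eqref{reflect}.
\end{proof}

To $h\in L^1(E)$ we associate a pair $\cR h=(t,s)$ of functions on $\T$ by
\begin{align*}
s(x)&=h(x,x+\beta)-h(x,x), && x\in\T,\\
t(x)&=h(x,x+\alpha)-h(x,x), && x\in A,\\
t(x)&=t(x-\beta)+\Delta_\alpha s(x-\beta), && x\in B.
\end{align*}
The recursion in the last line reaches $A$ after boundedly many steps. So $\cR$ is bounded both on $L^1$ and on $L^\infty$. Moreover,
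\begin{equation}\label{Rvalues}
\cR(\phi\oplus\psi)=(\Delta_\alpha\psi,\Delta_\beta\psi),\qquad \cR c_\theta=(\theta-1,\theta).
\end{equation}

\begin{lemma}\label{regularpart}
If $h\in L^1_S$, then $\cR h$ is a cocycle whose components have mean zero. If $\hh\in(L^1_S)^{**}$, then $\cR\hh^r$ is a cocycle.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{Rvalues} by continuity. For the second, put $Qh=\Delta_\beta t-\Delta_\alpha s$, where $(t,s)=\cR h$. This operator vanishes on $L^1_S$, so $Q^{**}\hh=0$. It is a finite linear combination of operators which restrict $h$ to a segment and translate the result. The biadjoint of each of these maps purely singular elements to purely singular elements. Thus $Q\hh^r+Q^{**}\hh^s$ is the decomposition of $0$ into its regular and singular parts, and $Q\hh^r=0$.
\end{proof}

\begin{proposition}\label{criterion}
Suppose that $\theta\in(0,1)$ is the supremum of the slopes of bounded slow flows, and that every fast flow has slope greater than $\theta$. Then the identity is optimal for $c=c_\theta$, and every dual optimizer satisfies $\hh^r=c$ and $\hh^s\ne0$.
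\end{proposition}

\begin{proof}
Optimality follows from \eqref{excess}. Let $\hh$ be a dual optimizer and put $\sigma=c-\hh^r\ge0$. By \eqref{same} and $\hh^s\le0$, every finite plan satisfies
\begin{equation}\label{slack}
\lan{\sigma,\pi}\le\lan{c,\pi}-P .
\end{equation}
In particular $\sigma=0$ on $\Gamma_0$. By Lemma \ref{regularpart} and \eqref{Rvalues}, $(t,s)=\cR\sigma$ is a cocycle. It satisfies $s\ge0$ on $\T$ and $t\ge0$ on $A$.

Apply \eqref{slack} to a small multiple of a bounded slow flow of slope $\theta'$. By \eqref{pairing} and \eqref{excess},
\[
\theta'\int t+(1-\theta')\int s\le\theta-\theta' .
\]
Letting $\theta'\to\theta$ gives $\theta\int t+(1-\theta)\int s\le0$. If $\int s>0$, then Lemma \ref{cocycles}(ii) yields a fast flow of slope at most $\theta$, contrary to the hypothesis. Hence $s=0$. Then $\Delta_\beta t=0$, so $t$ is constant. Since $t\ge0$ on $A$ and $\int t\le0$, it vanishes. Thus $\sigma=0$.

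Finally, $\pi_0$ is not optimal, because a constant amount of its density can be moved from $\Gamma_\beta$ to $\Gamma_0$. So $\hh^s\ne0$ by \eqref{bound}.
\end{proof}

\noindent{\bf Comparison of slow and fast flows.}
Let $N_n(x)=\#\{0\le i<n:f^i(x)\in A\}$. Call $f$ \emph{thin} if no bounded flow is both slow and fast. The next proposition applies to all integrable flows. This matters because the flows produced by dual optimizers need not be bounded.

\begin{proposition}\label{compare}
Let $\theta_-$ be the slope of a slow flow and $\theta_+$ the slope of a fast flow.
\begin{enumerate}
\item For almost every $x$,
\[
\theta_-\le\liminf_n\frac{N_n(x)}n\le\limsup_n\frac{N_n(x)}n\le\theta_+ .
\]
\item If $f$ is thin, then $\theta_-<\theta_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Normalize both flows to have total mass one. By \eqref{reflect}, the fast flow gives a cocycle with
\[
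t\le0\le s,\qquad t=0\text{ on }A,\qquad \int t=\theta_+-1,\qquad\int s=\theta_+ .
\]
We discard null sets which are invariant under both rotations without further mention. For each remaining $x$ there is a unique $w_x:\Z^2\to\R$ with $w_x(0,0)=0$ and
\begin{align*}
w_x(k+1,l)-w_x(k,l)&=t(x+k\alpha+l\beta),\\
w_x(k,l+1)-w_x(k,l)&=s(x+k\alpha+l\beta).
\end{align*}
It is non-increasing in $k$ and non-decreasing in $l$. We claim that
\begin{equation}\label{shape}
\max_{0\le k\le n}\big|w_x(k,n-k)-(n\theta_+-k)\big|=o(n)\quad\text{a.e.}
\end{equation}
For $(i,j)\neq(0,0)$, the ergodic theorem for the rotation by $i\alpha+j\beta$ gives
\[
w_x(Ni,Nj)/N\to i(\theta_+-1)+j\theta_+ .
\]
Fix $m$. For $k,l\ge0$ with $k+l=n$, put $N=\lceil n/m\rceil$, $i=\lfloor k/N\rfloor$ and $j=\lfloor l/N\rfloor$. Then $0\le i,j\le m$ and
\[
w_x(N(i+1),Nj)\le w_x(k,l)\le w_x(Ni,N(j+1)).
\]
So the maximum in \eqref{shape} is at most $n/m+o(n)$. As $m$ is arbitrary, the claim follows.

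\medskip\noindent$\bullet$ \textit{Proof of (i).}
Along the orbit of $f$, each increment of $w_x$ is either a value of $t$ on $A$ or a value of $s$. Hence
\begin{equation}\label{along}
w_x\big(N_n(x),n-N_n(x)\big)\ge0 .
\end{equation}
Together with \eqref{shape}, this gives the last inequality of (i). The first follows by symmetry.

\medskip\noindent$\bullet$ \textit{Proof of (ii).}
Suppose that $\theta_-=\theta_+$, and let $(a,b)$ be the slow flow. Consider the Markov chain $(x_n)$ with initial law $(a+b)\lambda$ which steps by $\alpha$ with probability $a/(a+b)$, and by $\beta$ otherwise. It is stationary by \eqref{balance}. Let $K_n$ be the number of $\alpha$-steps among its first $n$ steps, and put $W_n=w_{x_0}(K_n,n-K_n)$.

The increments of $W_n$ are stationary. They are non-negative, since $\alpha$-steps start in $A$. By the ergodic theorem, $K_n/n$ and $W_n/n$ converge almost surely, to limits with expectations $\theta_-$ and $\E[W_1]\in[0,\infty]$. By \eqref{shape}, $\E[W_1]=\theta_+-\theta_-=0$. So $W_n=0$ almost surely, for all $n$.

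Next, $K_n\le N_n(x_0)$ for all $n$. This follows by induction: if equality holds at time $n$, then $x_n=f^n(x_0)$, and the chain can step by $\alpha$ only if $f$ does. Monotonicity of $w_{x_0}$ now shows that the left side of \eqref{along}, at $x=x_0$, is at most $W_n=0$. Consequently there is a set $S$ of positive measure such that
\begin{equation}\label{flat}
w_x\big(N_n(x),n-N_n(x)\big)=0\qquad(x\in S,\ n\ge0).
\end{equation}

Let $\varrho(x)$ be the first return time to $S$ under the rotation by $\beta-\alpha$. The function $x\mapsto w_x(-1,1)$ is non-negative and has mean one. By Kac's formula, $\int_Sw_x(-\varrho(x),\varrho(x))\,dx=1$. So
\[
S'=\{x\in S:w_x(-\varrho(x),\varrho(x))>0\}
\]
has positive measure.

We claim that each $f^n$ is injective on $S'$. Suppose that $f^n(x)=f^n(x')$ for distinct $x,x'\in S'$. Then $x'=x+k(\beta-\alpha)$ with $k=N_n(x')-N_n(x)$, and we may assume $k>0$. Thus $k\ge\varrho(x)$ and $w_x(-k,k)>0$. On the other hand,
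\[
w_x\big(N_n(x),n-N_n(x)\big)=w_x(-k,k)+w_{x'}\big(N_n(x'),n-N_n(x')\big),
\]
which contradicts \eqref{flat}.

Since $f^n$ is a piecewise translation, $\lambda(f^n(\T))\ge\lambda(S')$ for all $n$. So $\Lambda=\bigcap_nf^n(\T)$ has positive measure. As $f$ is finite-to-one, $f(\Lambda)=\Lambda$. The image of $\lambda|_\Lambda$ under $f$ therefore dominates $\lambda|_\Lambda$, and the two measures coincide because they have equal mass. Hence $(\I_{\Lambda\cap A},\I_{\Lambda\cap B})$ is a slow and fast flow, and $f$ is not thin.
\end{proof}

\noindent{\bf Induction.}
We now allow circles of any length and arbitrary angles. The definitions of flows and of $N_n$ carry over. Let
\[
\omega=(p,q,r;\ell),\qquad p,q,r\ge0,\qquad L=p+q+r>0,\qquad 0\le\ell\le L .
\]
Denote by $f_\omega$ the map of $\R/L\Z$ which adds $r$ on $A=[0,\ell)$ and $-p$ on $B=[\ell,L)$. We say that it has \emph{frequency} $\theta$ if $N_n/n\to\theta$ a.e.

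Up to endpoints, the reflection $x\mapsto L-x$ conjugates $f_\omega$ to $f_{\omega^*}$, where
\[
\omega^*=(r,q,p;L-\ell).
\]
This passage exchanges the two arcs, the two components of a flow, and the notions slow and fast.

\begin{lemma}\label{induction}
Suppose that $p>0$ and $\ell\le p$. Let $f'$ be the map of $\R/p\Z$ which adds $r$ on $[0,\ell)$ and $q+r$ on $[\ell,p)$.
\begin{enumerate}
\item Restriction to $[0,p)$ is a bijection from the flows $(a,b)$ of $f_\omega$ with $a=0$ on $[p,L)$ onto the flows $(a',b')$ of $f'$. In both directions it preserves slowness, fastness and $\|a+b\|_\infty$. Moreover,
\begin{equation}\label{masses}
\int a=\int a',\qquad p\int b=r\int a'+L\int b' .
\end{equation}
\item If $f'$ has frequency $\theta'$, then $f_\omega$ has frequency
\[
\frac{p\theta'}{(p+r)\theta'+L(1-\theta')} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Represent the circle by $[0,L)$. From $x<p$, the two steps lead to $x+r$ and $x+q+r$. From $x\ge p$, only the step to $x-p$ is used.

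Extend $a',b'$ by zero outside $[0,p)$ and put $e(y)=a'(y-r)+b'(y-q-r)$. The balance equation reads
\[
(a+b)(y)=e(y)+b(y+p)\I_{\{y+p<L\}} .
\]
Since $a=0$ on $[p,L)$, it is equivalent to
\[
(a+b)(y)=\sum_{j\ge0}e(y+jp),\qquad 0\le y<L .
\]
For $y<p$ this is the balance equation of $f'$. For $y\ge p$ it determines $b(y)$, and shows that $0\le b(y)\le(a'+b')(y\bmod p)$. Slowness and fastness are preserved because $[p,L)\subseteq B$. Multiplying the balance equation by $y$ and integrating gives
\[
r\int a'+(q+r)\int b'-p\int_p^Lb=0,
\]
which is \eqref{masses}. This proves (i).

For (ii), note that $f'$ is the first return map of $f_\omega$ to $[0,p)$, and that every orbit enters $[0,p)$ within a bounded time. Suppose that an orbit segment visits $[0,\ell)$, $[\ell,p)$ and $[p,L)$ respectively $n_1$, $n_2$ and $n_3$ times. Its total displacement $rn_1+(q+r)n_2-pn_3$ is bounded by $L$ in absolute value. Solving for $n_3$ gives the formula.
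\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Admissibility follows from Lemma \ref{reference}. Put
\[
q=1-\kappa-\kappa^2=\frac{\kappa}{1-\kappa},
\]
and write $f_\ell$ for the map with parameter $(\kappa,q,\kappa^2;\ell)$. Our double rotation is $f_{\ell_*}$, where $\ell_*=\kappa/(1+\kappa)$ is the fixed point of $\ell\mapsto\kappa(1-\ell)$.

\medskip\noindent{\bf Step 1: self-similarity.}
Apply Lemma \ref{induction} to $f_{\kappa(1-\ell)}$. We have $q+\kappa^2=1-\kappa\equiv-\kappa^3$ modulo $\kappa$. So the induced map, rescaled to the unit circle, has parameter
\[
(\kappa^2,q,\kappa;1-\ell)=(\kappa,q,\kappa^2;\ell)^* .
\]
Reflecting, rescaling and extending a flow $(a,b)$ therefore gives a flow $(\tilde a,\tilde b)$, which we call its \emph{lift}. It satisfies $\|\tilde a+\tilde b\|_\infty=\|a+b\|_\infty$ and, by \eqref{masses},
\[
\int\tilde a=\kappa\int b,\qquad\int\tilde b=\int a+\kappa^2\int b .
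\]
The lift is slow for $f_{\kappa(1-\ell)}$ if and only if $(a,b)$ is fast for $f_\ell$, and likewise with slow and fast exchanged. Every slow flow of $f_{\kappa(1-\ell)}$ is a lift. Put
\[
J=\kappa\int b-(1-\kappa)\int a,\qquad H=\int a+(1-\kappa)\int b .
\]
Using $\kappa^3=3\kappa-1$, one finds that lifting multiplies $J$ by $-q$ and $H$ by $1-\kappa$. Note that $J$ has the sign of $\kappa$ minus the slope.

\medskip\noindent{\bf Step 2: $\kappa$ separates the slopes.}
A flow with $a+b\le1$ which is slow and fast for $f_{\ell_*}$ is the $n$-fold lift of a flow of the same kind, for every $n$. Hence $H\le(1-\kappa)^n$ for all $n$, which is absurd. So $f_{\ell_*}$ is thin.

If a fast flow of $f_{\ell_*}$ had $J\ge0$, its lift would be a slow flow with $J\le0$. If a slow flow had $J\le0$, its lift would be a fast flow with $J\ge0$. Both contradict Proposition \ref{compare}(ii). Thus all slow flows have slope less than $\kappa$, and all fast flows have slope greater than $\kappa$. By \eqref{excess}, this proves (i).

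\medskip\noindent{\bf Step 3: approximating flows.}
The flow $(0,1)$ is slow and fast for $f_0$. Its $n$-fold lift $(a_n,b_n)$ is slow and fast for $f_{\ell_n}$, where
\[
\ell_n=\ell_*-(-\kappa)^n\ell_* .
\]
We have $a_n+b_n\le1$. Its total mass $m_n$ and its value $J_n$ of $J$ satisfy
\[
(1-\kappa)^{n+1}\le m_n\le(1-\kappa)^n,\qquad J_n=\kappa(-q)^n .
\]
The slopes $\theta_n=\kappa-J_n/m_n$ tend to $\kappa$, since $q<1-\kappa$. For even $n$ we have $\ell_n<\ell_*$, so these flows are slow for $f_{\ell_*}$. Proposition \ref{criterion} and \eqref{bound} now give (ii).

\medskip\noindent{\bf Step 4: the lower bound in (iii).}
Suppose that $\sigma=c-\phi\oplus\psi$ takes values in $[0,M]$ on $E$. Put $\sigma_0(x)=\sigma(x,x)$ and
\[
\eps=\int\sigma_0=P-\int\phi-\int\psi .
\]
By \eqref{Rvalues}, $(t,s)=\cR\sigma$ is a cocycle with means $(\kappa-1,\kappa)$. It satisfies $s\ge-\sigma_0$ on $\T$, $t\ge-\sigma_0$ on $A$, and $|t|\le C_0M$ for a constant $C_0\ge1$.

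Let $n$ be odd. Outside $A$, the function $a_n$ is supported by an interval of length at most $\kappa^n$. So \eqref{pairing} gives
\[
-\kappa q^n=J_n=\int(a_nt+b_ns)\ge-\eps-C_0M\kappa^n,
\]
that is, $\eps\ge q^n\big(\kappa-C_0M(1-\kappa)^n\big)$. Take the least odd $n$ with $C_0M(1-\kappa)^n\le\kappa/2$. Then $(1-\kappa)^n$ is comparable to $1/M$. Since $q=(1-\kappa)^\gamma$, we get $\eps\ge C^{-1}M^{-\gamma}$.

\medskip\noindent{\bf Step 5: the upper bound in (iii).}
Let $n$ be even, so that $0<\kappa-\theta_n\le1$. With $\iota(x)=\ell_n-x$, put
\[
t=\kappa-\theta_n-\frac{b_n\circ\iota}{m_n},\qquad s=\kappa-\theta_n+\frac{a_n\circ\iota}{m_n} .
\]
This is a cocycle with means $(\kappa-1,\kappa)$, and both components are bounded by $2/m_n$. We have $s\ge0$ and $t\ge-1/m_n$ on $\T$, and $t\ge0$ on $[0,\ell_n)$. Therefore
\[
\int_At_-\le\frac{\kappa^n}{m_n}\le\frac{q^n}{1-\kappa} .
\]
By Lemma \ref{cocycles}(i), the Fej\'er means can be written as
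\[
t_N=\kappa-1-\Delta_\alpha\psi_N,\qquad s_N=\kappa-\Delta_\beta\psi_N .
\]
They are bounded by $2/m_n$, and $s_N\ge0$. Put $\sigma_0=(t_N)_-\I_A$ and $\phi_N=1-\kappa-\psi_N-\sigma_0$. Then $c-\phi_N\oplus\psi_N$ equals $\sigma_0$ on $\Gamma_0$, $s_N+\sigma_0$ on $\Gamma_\beta$, and $t_N+\sigma_0$ on $\Sigma$. All these values lie in $[0,4/m_n]$. Letting $N\to\infty$, we obtain
\[
P-D_M\le\frac{q^n}{1-\kappa}\qquad\text{whenever }M\ge4(1-\kappa)^{-n-1}.
\]
For $M\ge4/(1-\kappa)$, take the largest even $n$ allowed here. For the remaining $M\ge1$, take $\phi=\psi=0$.
\end{proof}

\section{The role of the angles}

We now characterize the sets of angles over which a singular part can be forced.

\begin{theorem}\label{dichotomy}
For a non-empty finite set $F\subseteq\T$ the following are equivalent.
\begin{enumerate}
\item The set $F-F$ contains an independent pair.
\item Some admissible cost over $F$ has no regular dual optimizer.
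\item Some admissible cost over $F$ is finite exactly on two graphs $\Gamma_\xi$ and one segment of a third, is constant on each of these three sets, and satisfies $\hh^r=c$ and $\hh^s\ne0$ for every dual optimizer.
\end{enumerate}
For every $F$, an admissible cost with $\{c<\infty\}=\Gamma_F$ has a regular dual optimizer.
\end{theorem}

After rotating $Y$ we may assume $0\in F$. Condition (i) then says that $F$ itself contains an independent pair. The theorem rests on two propositions, which we state now and prove afterwards.

\begin{proposition}\label{thin}
For every independent pair $\alpha,\beta$ there is an arc $A$, with $0<\lambda(A)<1$, for which the double rotation is thin.
\end{proposition}

\begin{proposition}\label{regular}
Let $0\in F$ and let $c$ be admissible over $F$. If $F$ contains no independent pair, or if $E=\Gamma_F$, then $c$ has a regular dual optimizer.
\end{proposition}

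\begin{proof}[Proof of Theorem \ref{dichotomy}]
Clearly (iii) implies (ii). Proposition \ref{regular} gives the implication from (ii) to (i), and also the last assertion.

Assume (i). Take independent $\alpha,\beta\in F$ and an arc as in Proposition \ref{thin}. Let $\theta_-$ be the supremum of the slopes of bounded slow flows, and $\theta_+$ the infimum of the slopes of bounded fast flows. By Lemma \ref{reference}, symmetry, and Proposition \ref{compare}(i),
\[
0<\theta_-\le\theta_+<1 .
\]
If all fast flows have slope greater than $\theta_-$, then Proposition \ref{criterion} applies to the cost $c_{\theta_-}$ on $E(\alpha,\beta,A)$. Otherwise some fast flow has slope at most $\theta_-$. By Proposition \ref{compare}(ii), all slow flows then have slope less than $\theta_+$. By symmetry, Proposition \ref{criterion} applies to the cost $c_{1-\theta_+}$ on $E(\beta,\alpha,B)$. In both cases (iii) holds.
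\end{proof}

The argument does not specify which of $\Gamma_\alpha,\Gamma_\beta$ is cut down to a segment. We do not know whether both choices are possible for every independent pair.

\begin{proof}[Proof of Proposition \ref{thin}]
Consider a double rotation on a circle of length $L$ with angles $u,v\in(0,L)$, where $L,u,v$ are rationally independent. Reflecting the circle replaces the angles by $L-u,L-v$, so we may assume $u<v$. After a translation the map is then $f_\omega$, with
\[
(p,q,r)=(L-v,\ v-u,\ u).
\]
These three numbers are positive, rationally independent, and do not depend on the arc length $\ell$.

Such a triple has two \emph{children}. For $\ell\in[0,p]$, Lemma \ref{induction} and the normalization just described lead to the \emph{left child}. It has sum $L'=p$ and arc length $\ell$. For $\ell\in[p+q,L]$, apply the same procedure to $\omega^*$, and then apply $*$ again. This gives the \emph{right child}, with sum $L'=r$ and arc length $\ell-p-q$. In both cases the new triple is positive and rationally independent, and
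\begin{equation}\label{children}
L'\le L-q,\qquad q'\equiv\pm q\pmod{L'} .
\end{equation}
Start with the triple given by $\alpha,\beta$ and $L_0=1$. An infinite path of descendants $(p_n,q_n,r_n)$ determines nested closed intervals of values of $\ell$. Some $\ell$ lies in all of them.

Attach weights $w_A=w_B=1$ to the initial triple. In passing to the left child, replace $w_A$ by
\[
z=\frac{pw_A+rw_B}{L} ,
\]
and in passing to the right child, replace $w_B$ by $z$. The number $W=\max(w_A,w_B)$ never increases.

Suppose that $(a,b)$ is slow and fast for the initial map, with $a+b\le1$. Its successive restrictions $(a_n,b_n)$ have the same properties. By \eqref{masses} and induction, the weights at stage $n$ satisfy
\[
\int(a+b)=\frac1{L_n}\Big(w_A\int a_n+w_B\int b_n\Big)\le W .
\]
It therefore suffices to find a path along which $W\to0$. We need two observations.

\smallskip
\emph{Along every path, $L_n\to0$.} By \eqref{children}, $\sum q_n<\infty$. If $\inf L_n>0$, then eventually both $q_n$ and $q_{n+1}$ are less than $L_{n+1}/2$. The congruence in \eqref{children} forces $q_{n+1}=q_n$, which contradicts $q_n\to0$.

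\smallskip
\emph{Every triple has a descendant with $q\ge L/5$.} Always pass to the child with the larger sum. If $q_n<L_n/5$ throughout, then $L_{n+1}>2L_n/5>2q_n$ and $L_{n+1}>5q_{n+1}$. Again $q_{n+1}=q_n$ for all $n$, a contradiction.

\smallskip
Now start from any triple, with maximal weight $W$. Move to a descendant with $q\ge L/5$, and then to its right child. At this point $w_B\le\frac45W$. From there on take left children. This keeps $w_B$ fixed, and
\[
z-w_B\le\frac pL(w_A-w_B)=\frac{L'}L(w_A-w_B).
\]
Since $L_n\to0$, after finitely many steps both weights are at most $\frac9{10}W$. Repeating this gives the required path.

The resulting $\ell$ is neither $0$ nor $1$, because a rotation is not thin.
\end{proof}

\begin{proof}[Proof of Proposition \ref{regular}]
Suppose first that $F$ contains no independent pair. Then $F$ lies in a group
\[
G=\{j\beta+i/m:\ i,j\in\Z\}\subseteq\T
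\]
with $\beta$ irrational and $m\ge1$. Let $\pi^*$ be an optimal plan. Let $Z$ be the annihilator of $L^1_S$ in $L^\infty(E)$, that is, the space of bounded signed densities with zero marginals. It suffices to find $h'\in L^1(E)$ such that
\begin{equation}\label{goal}
h'\le c,\qquad\lan{h',\pi^*}=P,\qquad\lan{h',\zeta}=0\quad(\zeta\in Z).
\end{equation}

\noindent{\bf Step 1: a pointwise limit.}
Take $\phi_n,\psi_n$ from Theorem \ref{BLS}. Subtract from $\phi_n(x)$ the sum of $(\phi_n\oplus\psi_n-c)_+(x,x+\xi)$ over $\xi\in F$. We may thus assume
\[
\sigma_n:=c-\phi_n\oplus\psi_n\ge0\ \text{ on }E,\qquad\lan{\sigma_n,\pi^*}\to0 .
\]
Testing against $\pi_0$ shows that $(\sigma_n)$ is bounded in $L^1(E)$. By Koml\'os' theorem \cite{Koml67}, Ces\`aro means of a subsequence converge a.e. Passing to these means, we may assume $\sigma_n\to\sigma$ a.e. By Fatou's lemma, $\sigma\in L^1_+(E)$ and $\lan{\sigma,\pi^*}=0$.

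Put $h=c-\sigma$ and $\tau_n=h-\phi_n\oplus\psi_n=\sigma_n-\sigma$. Since $(\tau_n)_+\le\sigma_n$ and $(\tau_n)_-\le\sigma$,
\begin{equation}\label{small}
\eps_n:=\lan{(\tau_n)_+,\pi^*}+\|(\tau_n)_-\|_{L^1(E)}\to0 .
\end{equation}

\noindent{\bf Step 2: cuts and fluxes.}
For $z\in\T$, form a bipartite graph whose \emph{sources} and \emph{sinks} are two copies of $G$. Join the source $g$ to the sink $g'$ if $(z+g,z+g')\in E$. Functions on $E$ become functions on the edges. Write $e^-$ for the source and $e^+$ for the sink of an edge $e$.

The vertex $j\beta+i/m$ has \emph{level} $j$. Each edge changes the level by at most a constant $R\ge1$. Call a connected component $C$ \emph{long} if its levels are unbounded in both directions. Each long component meets the levels $0,\ldots,R$, so the number of long components is bounded.

Let $\Omega$ be the space of pairs $(z,C)$ with $C$ long, equipped with $\lambda$ times counting measure. We write $|\cdot|$ for this measure. The map $T(z,C)=(z+\beta,C-\beta)$ preserves it. By ergodicity of the rotation, every invariant subset has fibres of constant cardinality. So $\Omega$ splits into finitely many ergodic pieces $\Omega_i$.

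For any component $C$, let $V_j$ be the set of its vertices of level less than $j$. A \emph{cut} is a set $V$ of vertices of $C$ which differs from $V_0$ by a finite set. An edge is \emph{outgoing} if $e^-\in V$ and $e^+\notin V$, and \emph{incoming} if $e^-\notin V$ and $e^+\in V$. For $\zeta\in L^\infty(E)$ put
\[
\zeta(\partial V)=\sum_e\big(\I_V(e^-)-\I_V(e^+)\big)\zeta(e).
\]
Adding a vertex to $V$ changes this number by plus or minus the sum of $\zeta$ over the edges at that vertex. This has two consequences.

First, the numbers $\pi^*(\partial V)$, for different cuts of $C$, differ by integers. This is where the uniform marginals enter. Second, for $\zeta\in Z$ the \emph{flux} $\zeta(\partial V)$ does not depend on the cut. It is zero if $C$ is not long, and it has a constant value $\Phi_i(\zeta)$ on each $\Omega_i$.

\medskip\noindent{\bf Step 3: $\lan{h,\zeta}$ depends only on the fluxes.}
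As a pointwise limit of functions $\phi_n\oplus\psi_n$, the function $h$ has zero alternating sum on each cycle, for a.e.\ $z$. So on each component $h(e)=U(e^-)-U(e^+)$, where $U$ is unique up to a constant.

Let $\zeta\in Z$, and let $S_N$ be the sum of $h\zeta$ over the edges of $C$ with source level in $[0,N)$. Since $\zeta$ sums to zero at each vertex, summation by parts gives
\[
S_N=B_0-B_N,\qquad B_j=\sum_e\big(\I_{V_j}(e^-)-\I_{V_j}(e^+)\big)\zeta(e)\,U(e^+).
\]
For the components which are not long, $B_j$ is independent of the constant in $U$. The sum of the $B_j$ over these components is a finite measurable function of $z+j\beta$. By \eqref{cob}, their total contribution to $S_1$ has integral zero. Hence
\[
m\lan{h,\zeta}=\sum_i\int_{\Omega_i}S_1 .
\]

For a long component, let $v_j$ be its first vertex with level in $[j,j+R]$, in an order compatible with $T$. On $\Omega_i$ we have
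\[
B_j=\Phi_i(\zeta)\,U(v_j)+\eta\circ T^j
\]
for a finite measurable function $\eta$. By the ergodic theorem,
\[
\Phi_i(\zeta)\,\frac{U(v_0)-U(v_N)}N\longrightarrow\frac1{|\Omega_i|}\int_{\Omega_i}S_1\qquad\text{in measure on }\Omega_i .
\]
If $\Phi_i$ vanishes on all of $Z$, put $\chi_i=0$. Otherwise $(U(v_0)-U(v_N))/N$ converges in measure on $\Omega_i$ to a constant, which we call $\chi_i$. We obtain
\begin{equation}\label{fluxformula}
m\lan{h,\zeta}=\sum_i|\Omega_i|\,\chi_i\,\Phi_i(\zeta),\qquad\zeta\in Z .
\end{equation}

\noindent{\bf Step 4: cuts of capacity zero.}
We claim that for each $i$ there is $\varrho_i\in L^\infty_+(E)$ with
\begin{equation}\label{rho}
\lan{\varrho_i,\pi^*}=0,\qquad\lan{\varrho_i,\zeta}=\chi_i\Phi_i(\zeta)\quad(\zeta\in Z).
\end{equation}
If $\chi_i=0$, take $\varrho_i=0$. Reversing the levels changes the signs of both $\Phi_i$ and $\chi_i$, so we may assume $\chi_i>0$.

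Define the \emph{capacity} of a cut as the sum of $\pi^*$ over its outgoing edges, plus the number of its incoming edges. The infimum of the capacities is $T$-invariant, so it is a constant $\delta$ on $\Omega_i$.

Fix $n$ and write $\tau_n(e)=U_n(e^-)-U_n(e^+)$, where $U_n=U-\phi_n$ on sources and $U_n=U+\psi_n$ on sinks. Let $y_1$ be the minimum of $U_n$ over the vertices of $C$ with levels in $[0,R]$. Let $y_0$ be its maximum over the levels $[N,N+R]$. By stationarity, $(y_1-y_0)/N\to\chi_i$ in measure on $\Omega_i$.

For $y_0<y<y_1$, consider the cut consisting of $V_0$ and the vertices with level in $[0,N+R]$ at which $U_n>y$. Its outgoing and incoming edges have both ends in the levels $[0,N+R]$. An edge $e$ is outgoing for a set of $y$ of length at most $(\tau_n(e))_+$, and incoming for a set of length at most $(\tau_n(e))_-$. Integrating the capacity over $y$ gives
\[
\delta\,(y_1-y_0)\le\sum_e\big((\tau_n)_+\pi^*+(\tau_n)_-\big)(e),
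\]
where $e$ runs over the edges of $C$ with source level in $[0,N+R]$. Dividing by $N$ and using the ergodic theorem, we get $\delta\chi_i\le m\eps_n/|\Omega_i|$. By \eqref{small}, $\delta=0$.

A cut of capacity less than one has no incoming edge, so its capacity is $\pi^*(\partial V)$. By Step 2, all such cuts of $C$ have the same capacity, which must be zero.

Choose $j$ so large that, on a set $\Omega'\subseteq\Omega_i$ of positive measure, there is a cut of capacity zero with $V_{-j}\subseteq V\subseteq V_j$. There are finitely many candidates, so $V$ can be chosen measurably. The functional
\[
\zeta\mapsto\frac{\chi_i}{|\Omega'|}\int_{\Omega'}\zeta(\partial V),\qquad\zeta\in L^\infty(E),
\]
is positive and is bounded by a multiple of $\|\zeta\|_{L^1(E)}$. It is therefore given by some $\varrho_i\in L^\infty_+(E)$, which satisfies \eqref{rho}.

By \eqref{fluxformula} and \eqref{rho}, the function $h'=h-\frac1m\sum_i|\Omega_i|\varrho_i$ satisfies \eqref{goal}. This settles the first case.

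\medskip\noindent{\bf Step 5: entire graphs.}
Let $E=\Gamma_F$. By the first case we may assume that $F$ contains an irrational $\beta$. Take a dual optimizer $\hh$, and replace its singular part by its mean on each graph:
\[
h=\hh^r+\sum_{\xi\in F}\lan{\hh^s,\I_{\Gamma_\xi}}\,\I_{\Gamma_\xi}\le c .
\]
Each $\I_{\Gamma_\xi}$ is a plan. So by \eqref{same}, $h$ has integral $P$ over each $\Gamma_\xi$. The functions
\[
u_\xi(x)=h(x,x+\xi)-h(x,x)
\]
thus have mean zero. The argument of Lemma \ref{regularpart} gives $\Delta_\beta u_\xi=\Delta_\xi u_\beta$.

Write the $N$-th Fej\'er mean of $u_\beta$ as $\Delta_\beta\psi_N$, with $\psi_N$ a trigonometric polynomial. Comparing Fourier coefficients shows that the $N$-th Fej\'er mean of $u_\xi$ is $\Delta_\xi\psi_N$, for every $\xi\in F$. With $\phi_N(x)=h(x,x)-\psi_N(x)$ we get $\phi_N\oplus\psi_N\to h$ in $L^1(E)$. So $h$ is a regular dual optimizer.
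\end{proof}

\section{A stable singular part}

In Theorem \ref{main} the value of the cost on the diagonal is tuned exactly to the dynamics. For suitable angles no tuning is needed.

\begin{theorem}\label{stable}
For every $K\ge1$ there are an independent pair $\alpha,\beta$ and an arc $A$ with the following property. Let $c$ be a Borel cost which is finite exactly on $E(\alpha,\beta,A)$, is integrable on the diagonal, and satisfies
\begin{align*}
1&\le c(x,x)-c(x,x+\alpha)\le K, && x\in A,\\
1&\le c(x,x+\beta)-c(x,x)\le K, && x\in\T .
\end{align*}
Then $c$ is admissible, the identity is its unique optimal plan, and every dual optimizer has a non-zero singular part.
\end{theorem}

For example, take $K=3$ and the cost with values $1,3,5$ on $\Sigma,\Gamma_0,\Gamma_\beta$. The theorem applies to every Borel perturbation of these values by at most $\frac12$.

The idea is to open a gap between the slopes of slow and fast flows. This is done by the next proposition, from which we first deduce the theorem.

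\begin{proposition}\label{oscillation}
For every $\eps\in(0,\frac12)$ there are an independent pair $\alpha,\beta$ and an arc $A$, with $0<\lambda(A)<1$, such that
\[
\liminf_{n\to\infty}\frac1n\int N_n\le\eps,\qquad\limsup_{n\to\infty}\frac1n\int N_n\ge1-\eps .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{stable}]
Take $\eps<1/(K+1)$ in Proposition \ref{oscillation}. By Proposition \ref{compare}(i) and Fatou's lemma, slow flows have slope at most $\eps$, and fast flows have slope at least $1-\eps$.

Admissibility follows from Lemma \ref{reference}. The plan given by a slow flow $(a,b)$ costs more than the identity by at least
\[
\int b-K\int a\ge\big(1-(K+1)\eps\big)\int(a+b)>0 .
\]
So the identity is the unique optimal plan.

Suppose that $h$ is a regular dual optimizer. Then $h=c$ a.e.\ on $\Gamma_0$. By Lemma \ref{regularpart}, $(u,v)=\cR h$ is a cocycle with zero means. It satisfies $u\le-1$ on $A$ and $v\le K$ on $\T$. Apply Lemma \ref{cocycles}(ii) to $(t,s)=(-1-u,\,K-v)$. This gives a fast flow of slope $K/(K+1)<1-\eps$, a contradiction.
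\end{proof}

\begin{proof}[Proof of Proposition \ref{oscillation}]
Let $\cP$ be the compact set of parameters $\omega=(p,q,r;\ell)$ with $p+q+r=1$. For integers $k\ge1$ define continuous maps $R_k:\cP\to\cP$ and $G_k:\cP\times[0,1]\to[0,1]$ by
\[
R_k\omega=\frac{(1,\ q+k,\ p;\ 1-\ell)}{1+p+q+k},\qquad G_k(\omega,\theta)=\frac{1-\theta}{1+p+(q+k)\theta} .
\]
We have $q+k+p\equiv-r$ modulo $1$. So the map induced by $f_{R_k\omega}$ in Lemma \ref{induction} is, up to scale, $f_{\omega^*}$. By part (ii) of that lemma, if $f_\omega$ has frequency $\theta$, then $f_{R_k\omega}$ has frequency $G_k(\omega,\theta)$.

Let $o=(0,1,0;0)$, so that $f_o$ has frequency $0$. Note that
\begin{equation}\label{limits}
R_k\omega\to o\ \text{ uniformly in $\omega$ as }k\to\infty,\qquad G_k(o,0)=1,\qquad G_k(\omega,1)=0 .
\end{equation}

Put $\widetilde R_k(\omega,\theta)=(R_k\omega,G_k(\omega,\theta))$. For integers $k_1,k_2,\ldots$, to be chosen below, define
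\[
\Psi_n=\widetilde R_{k_1}\circ\cdots\circ\widetilde R_{k_n},\qquad(\omega_n,\theta_n)=\Psi_n(o,0),\qquad\cP_n=R_{k_1}\cdots R_{k_n}(\cP).
\]
Then $f_{\omega_n}$ has frequency $\theta_n$, and $\theta_0=0$, $\theta_1=1$. The compact sets $\cP_n$ decrease. For fixed $k_1,\ldots,k_n$, the set $\cP_{n+1}$ shrinks to $\omega_n$ as $k_{n+1}\to\infty$. By \eqref{limits},
\begin{equation}\label{twostep}
(\omega_{n+2},\theta_{n+2})=\Psi_n\big(R_{k_{n+1}}R_{k_{n+2}}o,\ 0\big).
\end{equation}

For fixed $j$, the integral $\int N_j$ is continuous in $\omega$. Indeed, for all but finitely many $x$, the first $j$ iterates avoid the endpoints of $A$, so their itinerary is unchanged by small changes of $\omega$. Dominated convergence then applies.

Enumerate the non-zero linear forms in $(p,q,r)$ with integer coefficients. Given $k_1,\ldots,k_n$, choose $j_n>n$ such that $|\frac1{j_n}\int N_{j_n}-\theta_n|<2^{-n}$ at the parameter $\omega_n$. Then choose $k_{n+1}$ so large that the following hold.
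\begin{enumerate}
\item $|\frac1{j_n}\int N_{j_n}-\theta_n|<2^{-n}$ throughout $\cP_{n+1}$.
\item $|\theta_{n+2}-\theta_n|\le\eps2^{-n-2}$ for every choice of $k_{n+2}$. This is possible by \eqref{limits} and \eqref{twostep}.
\item Each of the first $n$ forms which is non-zero at $\omega_n$ is non-zero throughout $\cP_{n+1}$.
\end{enumerate}
Take $\omega\in\bigcap_n\cP_n$, and put $\alpha=r$, $\beta=-p$, $A=[0,\ell)$. By (ii), $\theta_n\le\eps$ for even $n$ and $\theta_n\ge1-\eps$ for odd $n$. Together with (i), this gives the two inequalities of the proposition. These in turn exclude $\ell=0$ and $\ell=1$.

It remains to check independence. Up to normalization, $R_k$ acts on triples by the invertible linear map
\[
(p,q,r)\mapsto\big(p+q+r,\ q+k(p+q+r),\ p\big).
\]
The triples of $o$, $R_ko$ and $R_kR_{k'}o$ are proportional to $(0,1,0)$, to $(1,k+1,0)$, and to a vector with last coordinate $1$. So they are linearly independent, and hence so are the triples of $\omega_n,\omega_{n+1},\omega_{n+2}$, for every $n$. Each non-zero form is therefore non-zero at infinitely many $\omega_n$, and by (iii) it is non-zero at $\omega$. Thus $p,q,r$ are rationally independent, and so are $1,\alpha,\beta$.
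\end{proof}

\end{document}
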